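\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem,algorithm,algpseudocode,cite,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Ko}{\mathbf K}
\newcommand{\Po}{\mathbf P}
\newcommand{\To}{\mathbf T}
\newcommand{\reg}{\mathcal R}
\newcommand{\tik}{\mathcal H}
\newcommand{\en}{\mathcal E}
\newcommand{\Ord}{\mathcal O}
\newcommand{\sol}{x^\ddag}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Id}{Id}
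\DeclareMathOperator*{\mean}{mean}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cond}{Condition}
\numberwithin{equation}{section}
\setlist{topsep=0.4em,itemsep=0em}

\title{Stability and norm convergence of critical point regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-convex Tikhonov functionals are treated in practice by local methods. The existing theory for the resulting critical points gives weak convergence, and rates in a Bregman distance that need not control the error. We determine when more is true. Arbitrary critical points converge in norm for every forward operator if and only if the gradient of the regularizer is of type $(S_+)$, both for a-priori parameter choices and for the discrepancy principle. For convolutional regularizers this excludes every local minimizer other than zero. Our main result shows that suitably computed critical points need no such restriction. For every smooth regularizer that is the sum of a non-negative weakly lower semicontinuous functional and a squared norm, gradient descent with a bounded number of restarts satisfies the stability estimate $\delta/\sqrt{\al}$ of convex regularization up to a finite list of alternatives. It therefore converges in norm along subsequences, as global minimizers do. For convolutional networks with arbitrary weights, the length of the list depends neither on the forward operator nor on the dimension. For injective operators, the source condition alone gives the norm rate $\Ord(\sqrt{\delta})$.
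\end{abstract}

\section{Introduction}

Reconstruction tasks in imaging commonly lead to an ill-posed equation $\Ao x = y$ between Hilbert spaces, where only data $y^\delta$ with $\norm{y^\delta - y} \le \delta$ are known. Tikhonov regularization replaces the equation by the minimization of $\norm{\Ao x - y^\delta}^2/2 + \al \reg(x)$. The theory of global minimizers does not need convexity \cite{scherzer,nett}. If $\reg$ is the sum of a non-negative weakly lower semicontinuous functional and a positive multiple of the squared norm, then minimizers converge in norm, along subsequences, as $\al \to 0$ and $\delta^2/\al \to 0$. We refer to this as the classical assumption. It covers many regularizers built from neural networks.

A numerical method, on the other hand, returns an approximate critical point. Obmann and Haltmeier began the analysis of such points in \cite{oh-convergence} and proved weak convergence. In \cite{oh-rates} they obtained rates in the absolute symmetric Bregman distance from a source condition and an additional inequality. For the ordinary Bregman distance they needed a bound on the value of the Tikhonov functional, such as near-minimality. They also asked when Morozov's discrepancy principle leads to a convergent method. Later work gives weak convergence for a class of weakly convex regularizers \cite{shumaylov} and for weakly continuous regularization operators \cite{equilibrium}. The norm estimates of \cite{equilibrium} assume that the gradient of $\reg$ differs from the identity by a contraction, which makes $\reg$ strongly convex. To our knowledge it has been open whether a local method can achieve norm convergence under the classical assumption.

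We settle this question for smooth regularizers. Our results are the following.
\begin{itemize}
\item Arbitrary critical points converge in norm for every $\Ao$ if and only if the gradient of $\reg$ is of type $(S_+)$. The same condition is necessary and sufficient for inexact critical points chosen by the discrepancy principle, which answers the question of \cite{oh-rates} (Corollary~\ref{cor:char}). A convolutional regularizer satisfies it exactly when its radial derivative is positive away from the origin. The classical assumption is therefore far from sufficient. It does not even suffice for the points found by gradient descent (Example~\ref{ex:drift}).

\item It does suffice if gradient descent is occasionally restarted from an average of earlier iterates. The number of restarts stays bounded as $\delta \to 0$. For small $\theta$, the reconstructions for all $\al \le 1$, all stopping tolerances and all data with $\delta/\sqrt{\al} \le \theta$ lie in finitely many balls of radius $C\theta$. This is our main result, Theorem~\ref{thm:main}. For convolutional regularizers, $C$ and the number of balls are independent of $\Ao$ and of the dimension, so the estimate also has content for discretized problems.

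\item This method converges in norm, with an a-priori choice of $\al$ or with the discrepancy principle. At non-degenerate limits, and always for injective $\Ao$, the source condition gives the norm rate $\Ord(\sqrt{\delta})$ without the additional inequality of \cite{oh-rates}.
\end{itemize}

Several of our tools are classical. Property $(S_+)$ comes from the theory of monotone operators \cite{browder}, and its sufficiency is the standard argument of that theory; what is new is its necessity. The link between weak lower semicontinuity and quadratic forms of finite index goes back to \cite{hestenes}. Contraction of a measure of non-compactness is a familiar device for dissipative systems \cite{hale}. In our setting the contraction holds only at small scales. The new step is to control the large scales by restarts, uniformly in $\al$ and in the data.

\paragraph{Outline:}
Section~\ref{sec:background} contains the assumptions and an example in which gradient descent fails. Section~\ref{sec:all} treats arbitrary critical points. Section~\ref{sec:computed} introduces the restarts and proves stability and convergence. Rates are derived in Section~\ref{sec:rates}, and Section~\ref{sec:conclusion} discusses what remains open.

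\section{Background}\label{sec:background}

Let $\X$ and $\Y$ be real Hilbert spaces with $\X$ separable, let $\Ao \colon \X \to \Y$ be bounded and linear, and let $\Po$ be the orthogonal projection onto $\ker(\Ao)$. The regularizer $\reg \colon \X \to [0,\infty)$ has a gradient $G$ that is continuous and bounded on bounded sets. The Tikhonov functional and its gradient are
\[
\tik_{\al,y^\delta}(x) = \tfrac12 \norm{\Ao x - y^\delta}^2 + \al \reg(x), \qquad
\nabla \tik_{\al,y^\delta}(x) = \Ao^*(\Ao x - y^\delta) + \al G(x).
\]
All balls are closed.

\subsection{Notation}

We measure inexactness by the gradient, as in \cite{oh-rates}.

\begin{definition}[Critical points and critical solutions]
An element $x$ is an $\eta$-critical point of $\tik_{\al,y^\delta}$ if $\norm{\nabla \tik_{\al,y^\delta}(x)} \le \al\eta$. It is a critical solution of $\Ao x = y$ if $\Ao x = y$ and $\Po G(x) = 0$.
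\end{definition}

\begin{definition}[Regularizing sequences]
Let $y \in \ran(\Ao)$ and $\norm{y_k - y} \le \delta_k$ with $0<\delta_k \to 0$. Let $\al_k > 0$ and $0 \le \eta_k \to 0$. A regularizing sequence is a bounded sequence of $\eta_k$-critical points $x_k$ of $\tik_{\al_k,y_k}$. It obeys
\begin{itemize}
\item the a-priori rule if $\al_k \to 0$ and $\delta_k^2/\al_k \to 0$;
\item the discrepancy principle if $\tau_1 \delta_k \le \norm{\Ao x_k - y_k} \le \tau_2 \delta_k$, where $1 \le \tau_1 \le \tau_2$ are fixed.
\end{itemize}
\end{definition}

We write $\al_k \asymp \delta_k$ if $\al_k/\delta_k$ is bounded above and away from zero. The source condition at $\sol$ is $G(\sol) \in \ran(\Ao^*)$. The Bregman distance from $\sol$ to $x$ is $\reg(x) - \reg(\sol) - \ip{G(\sol), x - \sol}$, and the symmetric Bregman distance is $\ip{G(x) - G(\sol), x - \sol}$.

\begin{lemma}[Basic inequality]\label{lem:basic}
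Let $\Ao \bar x = y$ and $\norm{y^\delta - y} \le \delta$. If $x$ is an $\eta$-critical point of $\tik_{\al,y^\delta}$ and $\rho = \norm{\Ao x - y^\delta}$, then $\norm{\Po G(x)} \le \eta$ and
\begin{equation}\label{eq:basic}
\rho(\rho - \delta) + \al \ip{G(x), x - \bar x} \le \al \eta \norm{x - \bar x}.
\end{equation}
A regularizing sequence with $\al_k \to 0$ satisfies $\Ao x_k \to y$. Whenever $\Ao x_k \to y$, the norm cluster points of a regularizing sequence are critical solutions.
\end{lemma}

\begin{proof}
Applying $\Po$ to the gradient gives the first claim. For \eqref{eq:basic}, test the gradient with $x - \bar x$ and use $\ip{\Ao x - y^\delta, \Ao x - y} \ge \rho^2 - \rho\delta$. The remaining claims follow because $G$ is bounded on bounded sets and continuous.
\end{proof}

\subsection{Smooth regularizers}

The main result uses the classical assumption together with smoothness.

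\begin{cond}[Smooth regularizers]\label{cond:main}\hfill
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item\label{a1} For some $\mu > 0$, the functional $\reg - \mu\norm{\cdot}^2/2$ is non-negative and weakly sequentially lower semicontinuous.
\item\label{a2} $\reg$ has a uniformly continuous second derivative, and $\norm{\reg''(x)} \le L$ for all $x$, where $L \ge \mu$.
\end{enumerate}
\end{cond}

The constant $\mu$ may be arbitrarily small compared with the negative curvature of $\reg$, and $G$ need not be weakly continuous. The following class is our main example.

\begin{definition}[Local and convolutional regularizers]\label{def:local}
Let $\Lambda$ be finite or countable. A regularizer on $\ell^2(\Lambda)$ is local with constants $\mu,p,M>0$ if
\[
\reg(x) = \frac{\mu}{2}\norm{x}^2 + \sum_i f_i(x|_{Q_i}).
\]
Here each patch $Q_i \subseteq \Lambda$ has at most $p$ elements, each index lies in at most $p$ patches, $f_i \ge 0 = f_i(0)$, and $f_i''$ is bounded by $M$ and $M$-Lipschitz. The regularizer is convolutional if in addition $\Lambda = \Z^d$, $Q_i = i + Q$ and $f_i = f$ for all $i \in \Z^d$.
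\end{definition}

Local regularizers satisfy \ref{a1} by Fatou's lemma. They satisfy \ref{a2} with $L = \mu + pM$, and $\reg''$ is $pM$-Lipschitz. Since $f_i$ is minimal at zero,
\begin{equation}\label{eq:small}
\nabla f_i(0) = 0 \quad\text{and}\quad f_i''(\xi) \ge -M\norm{\xi} \Id.
\end{equation}
One may take $f(\xi) = (1 + \norm{\mathcal N(\xi) - \mathcal N(0)}^2)^{1/2} - 1$, where $\mathcal N$ is any network whose activation functions have bounded derivatives of orders one to three. There is no constraint on the weights.

\subsection{Example}

The example in \cite{oh-rates} produces non-convergent relative critical points by perturbing minimizers. We show that non-convergence also occurs for the output of gradient descent. The regularizer is a field of experts \cite{roth} with one filter and a spatial weight.

\begin{example}[Gradient descent need not converge]\label{ex:drift}
Let $\X = \Y = L^2(\R)$, fix $0 \ne \kappa \in C_c^\infty(\R)$ and write $u = \kappa * x$. Let $a \colon \R \to (1,2)$ and $b \colon \R \to [0,\infty)$ be smooth and bounded with bounded derivatives, such that $a' < 0$, $b' \le 0$ and $b = 0$ on $[0,\infty)$. Choose $0 \le \varphi \in C_c^\infty(-1,1)$ with $\varphi \ge 1$ on $[-1/2,1/2]$, and put $f(v) = \eps^{-1}\varphi((v-1)/\eps)$ for a small $\eps > 0$. Consider
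\[
\Ao x = b u, \qquad \reg(x) = \frac12 \norm{x}^2 + \int_\R a(t) f(u(t)) \, dt, \qquad y^\delta = y = 0,
\]
with $b$ scaled so that $\norm{\Ao} \le 1$. Condition~\ref{cond:main} holds by Fatou's lemma and the estimate $\norm{u}_\infty \le \norm{\kappa}\norm{x}$.

For every $\al$, the only critical point of $\tik_{\al,0}$ is zero. Indeed, a critical point is the convolution of $\kappa(-\,\cdot)$ with an $L^2$ function and so lies in $H^1(\R)$. Testing the gradient with $x'$, in the manner of \cite{esteban}, gives $-\int b b' u^2 - \al \int a' f(u) = 0$. Both terms are non-negative. Hence $f(u) \equiv 0$, and then $f'(u) \equiv 0$ because $f \ge 0$. Testing with $x$ now gives $x = 0$.

Choose $x_* \in C_c^\infty(\R)$ such that $\kappa * x_*$ is supported in $(0,\infty)$, exceeds $1$ somewhere and has $1$ as a regular value. Then $\Ao x_* = 0$, and $\reg(x_*) \le C$ with $C$ independent of small $\eps$. Suppose that $\reg(x) \le C$ and $\sup u = 1$. Since $\norm{u''}_\infty \le \norm{\kappa''}\sqrt{2C}$, we have $1 - \eps/2 \le u \le 1$ on an interval of length $c\sqrt{\eps}$, and hence $\reg(x) \ge c/\sqrt{\eps}$. Fix $\eps$ so small that this contradicts $\reg(x) \le C$.

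Run gradient descent for $\tik_{\al,0}$ from $x_*$ with step size $1/(1+\al L)$. The polygon through the iterates $x^n$ stays in $\{\reg \le C\}$, so $\sup u > 1$ along it. Thus $\norm{x^n} \ge 1/\norm{\kappa}$. The gradients at $x^n$ are non-zero and tend to zero, and $\nabla\tik_{\al,0}$ is weakly sequentially continuous. Therefore $x^n \rightharpoonup 0$. For any $\al_k \to 0$ and sufficiently small tolerances $\eta_k$, the first $\eta_k$-critical iterates $x_k$ thus converge weakly to $\sol = 0$ and have no norm convergent subsequence.
\end{example}

For $b = 0$, conditions (B1) and (B2) of \cite{oh-rates} hold in this example, and the symmetric Bregman distance is $\Ord(\eta_k)$. Nevertheless the error and the Bregman distance stay bounded away from zero.

\section{Arbitrary critical points}\label{sec:all}

In this section we characterize the regularizers for which it does not matter how the critical points are found. Condition~\ref{cond:main} is not assumed.

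\subsection{Convergence}

\begin{cond}[Type $(S_+)$]\label{cond:s}
If $x_k \rightharpoonup x$ and $\limsup_k \ip{G(x_k), x_k - x} \le 0$, then $x_k \to x$ in norm.
\end{cond}

\begin{theorem}[Sufficiency]\label{thm:suff}
Let Condition~\ref{cond:s} hold. Every regularizing sequence that obeys the a-priori rule or the discrepancy principle is relatively compact, and its cluster points are critical solutions.
\end{theorem}

\begin{proof}
In both cases $\Ao x_k \to y$. Any subsequence has a further subsequence with a weak limit $\sol$, and $\Ao \sol = y$. Apply \eqref{eq:basic} with $\bar x = \sol$. We always have $\rho_k(\rho_k - \delta_k) \ge -\delta_k^2/4$, and under the discrepancy principle this product is non-negative. Hence $\limsup_k \ip{G(x_k), x_k - \sol} \le 0$ in both cases. The claim follows from Condition~\ref{cond:s} and Lemma~\ref{lem:basic}.
\end{proof}

\subsection{Converse result}

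If Condition~\ref{cond:s} fails, then convergence can be destroyed by adding measurements to any compact operator.

\begin{theorem}[Necessity]\label{thm:nec}
Suppose that Condition~\ref{cond:s} fails. Then there is $\sol$ with the following property. For every compact operator $\Ao_0$ on $\X$ and each of the cases below, there are a compact $\Bo \colon \X \to \ell^2$ and a regularizing sequence for $\Ao = (\Ao_0,\Bo)$ and $y = \Ao\sol$ with $x_k \rightharpoonup \sol$ and $\inf_k \norm{x_k - \sol} > 0$.
\begin{enumerate}[label=(\arabic*)]
\item The sequence obeys the a-priori rule and $\eta_k = 0$.
\item The sequence satisfies $\al_k \asymp \delta_k$.
\item The sequence obeys the discrepancy principle.
\end{enumerate}
\end{theorem}

\begin{proof}
By assumption there are $x_n = \sol + h_n$ with $h_n \rightharpoonup 0$, $\norm{h_n} \ge c > 0$, $G(x_n) \rightharpoonup g$ and $\ip{G(x_n),h_n} \to -\gamma \le 0$. Put $u_n = G(x_n) - g$, so that $\ip{u_n,h_n} \to -\gamma$. Set $v_0=g$, $\sigma_0 = 1$, $\sigma_1 = 1/2$, and for $k \ge 1$
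\[
\sigma_{k+1} = \sigma_k^3, \qquad \gamma_k = \gamma + \sigma_k, \qquad \al_k = \gamma_k \sigma_k^2 \ge \sigma_{k+1}.
\]
We select a subsequence, indexed by $k$, and vectors $v_k$ recursively. Given $v_0,\dots,v_{k-1}$, choose $x_k$ so far along the sequence that
\[
\norm{\Ao_0 h_k} + \sum_{j<k} \abs{\ip{v_j,h_k}} \le \al_k, \qquad \abs{\ip{u_k,h_k} + \gamma_k} \le 2\sigma_k.
\]
In case (1) let $v_k = u_k$. In the other cases let
\[
v_k = u_k - (\ip{u_k,h_k} + \gamma_k)\, h_k/\norm{h_k}^2,
\]
so that $\ip{v_k,h_k} = -\gamma_k$ and $\norm{v_k - u_k} \le 2\sigma_k/c$.

The $v_j$ are bounded, so $\Bo x = (\sigma_j \ip{v_j,x})_{j \ge 0}$ is compact. With the unit vectors $e_j$ of $\ell^2$, define
\[
w_k = (0, e_0 + e_k/\sigma_k), \qquad y_k = \Ao x_k + \al_k w_k.
\]
Then $\Ao^* w_k = g + v_k$ and $\nabla \tik_{\al_k,y_k}(x_k) = \al_k(u_k - v_k)$. Thus $x_k$ is $\eta_k$-critical, with $\eta_k = 0$ in case (1) and $\eta_k = 2\sigma_k/c$ otherwise.

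Consider the noise $y_k - y = \Ao h_k + \al_k w_k$. Its $\Ao_0$-component and its entries with $j < k$ together have norm at most $2\al_k$. Its entries with $j > k$ have norm $\Ord(\sigma_{k+1}) = \Ord(\al_k)$. Hence
\[
\norm{y_k - y} \le \sigma_k \abs{\ip{v_k,h_k} + \gamma_k} + C\al_k.
\]
In case (1) take $\delta_k = 2\sigma_k^2 + C\al_k$. Then $\delta_k^2/\al_k \le 8\sigma_k + 2C^2\al_k \to 0$. In case (2) take $\delta_k = C\al_k$. In case (3) take $\delta_k = \norm{\Ao x_k - y_k}/\tau_1$. Since $\al_k/\sigma_k \le \norm{\Ao x_k - y_k} \le \al_k + \gamma_k\sigma_k$, this $\delta_k$ tends to zero and exceeds $C\al_k$ after finitely many terms are dropped.
\end{proof}

We may choose $\Ao_0$ injective with $G(\sol) \in \ran(\Ao_0^*)$. So the failure occurs even if the solution is unique and satisfies the source condition. The two theorems give the following.

\begin{corollary}[Characterization]\label{cor:char}
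The following statements are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item Condition~\ref{cond:s} holds.
\item For every $\Ao$, all regularizing sequences that obey the a-priori rule are relatively compact.
\item For every $\Ao$, all regularizing sequences that obey the discrepancy principle are relatively compact.
\item Statement (2) holds for compact injective $\Ao$ and exact critical points.
\end{enumerate}
\end{corollary}

The proofs do not use that $G$ is a gradient. The characterization thus also applies to the equilibrium methods of \cite{equilibrium}.

\subsection{Convolutional regularizers}

For convolutional regularizers, Condition~\ref{cond:s} can be evaluated by a concentration-compactness argument \cite{lions}.

\begin{proposition}[Convolutional case]\label{prop:conv}
A convolutional regularizer satisfies Condition~\ref{cond:s} if and only if $\ip{G(v),v} > 0$ for all $v \ne 0$.
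\end{proposition}

\begin{proof}
Write $\Phi(v) = \ip{G(v),v}$ and let $h_k \rightharpoonup 0$. We have
\[
\norm{\nabla f(\xi+\zeta) - \nabla f(\xi) - \nabla f(\zeta)} \le 2M\min\{\norm{\xi},\norm{\zeta}\}.
\]
Dominated convergence gives $G(x+h_k) - G(x) - G(h_k) \to 0$ in norm. Since also $G(h_k) \rightharpoonup 0$,
\begin{equation}\label{eq:split}
\ip{G(x+h_k),h_k} = \Phi(h_k) + o(1), \qquad \Phi(x+h_k) = \Phi(x) + \Phi(h_k) + o(1).
\end{equation}
If $\Phi(v) \le 0$ for some $v \ne 0$, then translates of $v$ that move to infinity violate Condition~\ref{cond:s}.

Conversely, let $\Phi$ be positive away from zero. By \eqref{eq:split} it suffices to show $\limsup_k \Phi(h_k) > 0$ for every bounded sequence with $\inf_k \norm{h_k} > 0$. By \eqref{eq:small} there is $t > 0$ such that $\Phi(h) \ge \mu\norm{h}^2/2$ whenever $\norm{h}_\infty \le t$. We are done if $\norm{h_k}_\infty \le t$ infinitely often. Otherwise, after translating the $h_k$ and passing to a subsequence, $h_k \rightharpoonup v$ with $\norm{v} \ge t$. Then
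\[
\Phi(h_k) = \Phi(v) + \Phi(h_k - v) + o(1), \qquad \norm{h_k - v}^2 \le \norm{h_k}^2 - t^2 + o(1).
\]
Repeat this with $h_k - v$. After finitely many repetitions the remainder has supremum norm at most $t$ along a subsequence, so $\Phi$ is non-negative on it. Hence $\limsup_k \Phi(h_k) \ge \Phi(v) > 0$.
\end{proof}

In particular, Condition~\ref{cond:s} fails as soon as training creates one non-zero local minimizer. For such a regularizer, a convergence theorem must take into account how the critical point is computed.

\section{Computed critical points}\label{sec:computed}

From now on Condition~\ref{cond:main} holds and $\norm{\Ao} \le 1$. We fix $r > 0$ such that
\begin{equation}\label{eq:r}
\norm{\reg''(x) - \reg''(z)} \le \mu/4 \quad \text{whenever } \norm{x - z} \le 3r.
\end{equation}
For local regularizers we take $L=\mu+pM$ and $r = \mu/(12pM)$.

\subsection{Gradient descent with restarts}

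Algorithm~\ref{alg} starts at the quadratic Tikhonov solution for an arbitrary guess $x_*$. It performs gradient descent and stores an $r$-separated set of iterates, which we call landmarks. Whenever a landmark is added, one average of earlier landmarks is tested. For $j \ge 1$, define $I_j \subseteq \{0,\dots,j-1\}$ by $j = \sum_{i \in I_j} 2^i$. Every finite non-empty set of indices then occurs as some $I_j$.

\begin{algorithm}[ht]
\caption{Gradient descent with restarts for $\tik = \tik_{\al,y^\delta}$, $\al \in (0,1]$, $\eta > 0$}\label{alg}
\begin{algorithmic}[1]
\State $x \gets (\Ao^*\Ao + \al\Id)^{-1}(\Ao^* y^\delta + \al x_*)$, \quad $z_0 \gets x$, \quad $j \gets 0$
\While{$\norm{\nabla\tik(x)} > \al\eta$}
\State $x \gets x - \nabla\tik(x)/(1+\al L)$
\If{$\norm{x - z_i} > r$ for all $i \le j$}
\State $j \gets j+1$, \quad $z_j \gets x$, \quad $m_j \gets \mean_{i \in I_j} z_i$
\State \textbf{if} $\tik(m_j) < \tik(x)$ \textbf{then} $x \gets m_j$
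\EndIf
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

The iterates are all values taken by $x$. A \emph{problem} consists of $\reg$, $\Ao$, the guess $x_*$ and a signal $\bar x$, with exact data $y = \Ao\bar x$. A \emph{run at level} $\theta \in (0,1]$ is a run of Algorithm~\ref{alg} with any $\al \in (0,1]$, any $\eta > 0$ and any data such that
\[
\norm{y^\delta - y} \le \theta\sqrt{\al}.
\]
We treat two settings at the same time.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item\label{p1} A single problem whose regularizer satisfies Condition~\ref{cond:main}. Constants may depend on the problem.
\item\label{p2} All problems with a local regularizer with constants $\mu,p,M$, with $\norm{\Ao} \le 1$ and with $\norm{\bar x}, \norm{x_*} \le D$. Constants depend only on $\mu,p,M,D$.
\end{enumerate}

Write $\en = \tik_{\al,y^\delta}/\al$. The initial value satisfies
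\begin{equation}\label{eq:start}
z_0 - \bar x = \al(\Ao^*\Ao + \al\Id)^{-1}(x_* - \bar x) + (\Ao^*\Ao + \al\Id)^{-1}\Ao^*(y^\delta - y),
\end{equation}
where the last term has norm at most $\theta/2$. By its minimizing property, $\norm{\Ao z_0 - y^\delta}^2 \le \al(1 + \norm{x_* - \bar x}^2)$. Hence $\en(z_0) \le E$ for a constant $E$. Restarts decrease $\en$, and each gradient step decreases it by at least $\al\eta^2/(2+2L)$. Consequently all iterates have norm at most $\sqrt{2E/\mu}$, and the algorithm stops after at most
\begin{equation}\label{eq:steps}
2(1+L)E/(\al\eta^2)
\end{equation}
gradient steps.

\subsection{Covering estimates}

Let $S$ assign a subset of the signal space to each problem of the setting, with a common bound on the norms. Define $\chi(S)$ as the infimum of all $\eps > 0$ for which there is a number $N$ such that each of these subsets is covered by $N$ balls of radius $\eps$. In setting \ref{p1} this is the Hausdorff measure of non-compactness. Set operations are carried out for each problem separately.

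The quantity $\chi$ is monotone and translation invariant, and $\chi(S \cup S') = \max\{\chi(S),\chi(S')\}$. Passing to an $\eps$-neighborhood increases it by at most $\eps$. It vanishes on bounded subsets of subspaces of bounded dimension. With $\To = \Id - \Ao^*\Ao$ we also have
\begin{equation}\label{eq:hull}
\chi\Bigl(\overline{\conv} \bigcup_{i \ge 0} \To^i S\Bigr) = \chi(S).
\end{equation}
To see this, note that $0 \le \To \le \Id$ implies $\norm{\To^i c - \To^l c}^2 \le \norm{\To^i c}^2 - \norm{\To^l c}^2$ for $i < l$. So the orbit of a point $c$ is covered by at most $1 + \norm{c}^2/\eps^2$ balls of radius $\eps$. Applying this to the centers of a cover of $S$ shows that the union in \eqref{eq:hull} does not increase $\chi$. Neither does the convex hull, because the convex hull of $N$ centers lies in a subspace of dimension at most $N$.

The next lemma shows that weak lower semicontinuity makes a gradient step contract $\chi$ at small scales. Put
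\[
F = \Id - G/L, \qquad q = 1 - \mu/(2L).
\]

\begin{lemma}[Small scales]\label{lem:elliptic}\hfill
\begin{enumerate}[label=(\arabic*)]
\item For every $z$ there is a self-adjoint operator $\Ko_z$ of finite rank with $\norm{\Ko_z} \le 2L$ and $(3\mu/4)\Id \le \reg''(z) + \Ko_z \le L\Id$. For local regularizers its rank is bounded in terms of $\mu,p,M$ and an upper bound for $\norm{z}$.
\item If $x$ and $x'$ lie within distance $3r$ of $z$ and $h = x - x'$, then
\begin{equation}\label{eq:garding}
\ip{G(x) - G(x'), h} \ge \frac{\mu}{2}\norm{h}^2 - \ip{\Ko_z h,h}.
\end{equation}
\item If $\chi(S) \le 2r$, then $\chi(F(S)) \le q\,\chi(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $V$ be the spectral subspace of $\reg''(z)$ for the interval $(-\infty,3\mu/4)$. Suppose that $V$ contains an infinite orthonormal sequence $(v_n)_n$. Taylor's formula and \ref{a1} then give
\[
\reg(z) + \frac{\mu t^2}{2} \le \liminf_n \reg(z + t v_n) \le \reg(z) + \frac{3\mu t^2}{8} + o(t^2),
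\]
which is false for small $t>0$. So $V$ is finite dimensional, and we let $\Ko_z$ be the positive part of $(3\mu/4)\Id - \reg''(z)$. For a local regularizer put $t = \mu/(4pM)$. At most $p\norm{z}^2/t^2$ patches of $z$ have norm larger than $t$. By \eqref{eq:small}, every $v$ that vanishes on these patches satisfies $\ip{\reg''(z)v,v} \ge 3\mu\norm{v}^2/4$. Hence $\dim V \le p^2\norm{z}^2/t^2$. This proves (1), and (2) follows from \eqref{eq:r}.

For (3), let $\chi(S) < \eps < 3r$ and cover $S$ by a bounded number of balls of radius $\eps$, each of which meets $S$. On such a ball with center $z$, the derivative of $F - \Ko_z/L$ has norm at most $1 - 3\mu/(4L) + \mu/(4L) = q$. So $F$ maps the ball into the $q\eps$-neighborhood of $\{F(z) + \Ko_z h/L : \norm{h} \le \eps\}$, which is a bounded set of bounded dimension. Thus $\chi(F(S)) \le q\eps$.
\end{proof}

Let $S_j(\theta)$ consist of the iterates up to and including $z_j$ of all runs at level $\theta$. A run that stops without creating $z_j$ contributes all its iterates. The following estimate does not depend on the number of steps between two landmarks.

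\begin{lemma}[Propagation of noise]\label{lem:propagation}
Let $c_j = 1/2 + j\sqrt{L}/\mu$. If $c_j\theta \le r$, then $\chi(S_j(\theta)) \le c_j\theta$.
\end{lemma}

\begin{proof}
Write $S_j = S_j(\theta)$. With $\sigma = 1/(1+\al)$ we have $\al(\Ao^*\Ao + \al\Id)^{-1} = \sum_{i \ge 0}(1-\sigma)\sigma^i\To^i$. The case $j = 0$ therefore follows from \eqref{eq:start} and \eqref{eq:hull}.

Assume the claim for $j$, and let $c_{j+1}\theta \le r$. Let $S \subseteq S_{j+1}$ consist of the iterates that precede $z_{j+1}$, including all iterates of runs without $z_{j+1}$. Each of them lies within distance $r$ of one of $z_0,\dots,z_j$ or equals one of $m_1,\dots,m_j$. These points belong to $\conv S_j$. Hence $\chi(S) \le \chi(S_j) + r \le 2r$.

With $s = 1/(1+\al L)$, a gradient step takes the form
\[
x^{n+1} - \bar x = s\To(x^n - \bar x) + (1-s)(F(x^n) - \bar x) + s\Ao^*(y^\delta - y).
\]
Every element of $S_{j+1}$ arises by $n \ge 0$ consecutive gradient steps from a point $x^0 \in \conv S_j$, namely the initial value or the latest restart, and $x^0,\dots,x^{n-1} \in S$. Solving the recursion gives
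\begin{multline*}
x^n - \bar x = s^n\To^n(x^0 - \bar x) + \sum_{i<n}(1-s)s^i\,\To^i\bigl(F(x^{n-1-i}) - \bar x\bigr) \\
+ \sum_{i<n}s^{i+1}\To^i\Ao^*(y^\delta - y).
\end{multline*}
The weights in the first line add up to one. The last sum has norm at most $\theta/(2\sqrt{L})$, because for $\lambda \in [0,1]$
\[
\sqrt{\lambda}\sum_{i \ge 0}s^{i+1}(1-\lambda)^i = \frac{\sqrt{\lambda}}{\lambda + \al L} \le \frac{1}{2\sqrt{\al L}}.
\]
By \eqref{eq:hull} and Lemma~\ref{lem:elliptic}(3),
\[
\chi(S_{j+1}) \le \max\{\chi(S_j), q\chi(S)\} + \frac{\theta}{2\sqrt{L}}.
\]
Since $\chi(S) \le \chi(S_{j+1})$ and $2\sqrt{L}(1-q) = \mu/\sqrt{L}$, we conclude that $\chi(S_{j+1}) \le \chi(S_j) + \theta\sqrt{L}/\mu$.
\end{proof}

It remains to bound the number of landmarks. In setting \ref{p2} this requires a finite version of weak lower semicontinuity. We use the sunflower lemma \cite{erdos}: for all $n$ and $N$, every sufficiently long list of sets with at most $n$ elements contains $N$ members whose pairwise intersections all equal one set, called the core.

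\begin{lemma}[Large scales]\label{lem:sunflower}
For every $D' > 0$ there is $J_0 = J_0(\mu,p,M,D')$ with the following property. If $\reg$ is local, then any $J_0$ points $z_l$ of norm at most $D'$ and mutual distance at least $r$ contain a subfamily $I$ with
\[
\reg\Bigl(\mean_{l \in I} z_l\Bigr) \le \mean_{l \in I}\reg(z_l) - \frac{\mu r^2}{16}.
\]
\end{lemma}

\begin{proof}
Let $\xi^l = (z_l|_{Q_i})_i$ be the vector of patches of $z_l$, so that $\norm{\xi^l} \le \beta := \sqrt{p}D'$. The function $\Psi(\xi) = \sum_i f_i(\xi_i)$ is $M\beta$-Lipschitz on the ball of radius $\beta$. Fix $t > 0$ and $N \ge 2$, and call patch $i$ active for $l$ if $\norm{\xi^l_i} > t$. At most $\beta^2/t^2$ patches are active for each $l$.

If $J_0$ is large enough, the sunflower lemma gives a large subfamily whose active sets meet pairwise in a common core. On this subfamily write $\xi^l = a^l + b^l + c^l$. Here $a^l$ is the part on the core, $b^l$ is the part on the other active patches, and $c^l$ is the part on the inactive ones. The $a^l$ lie in a ball of bounded dimension. By the pigeonhole principle we can therefore pass to a subfamily $I$ with $N$ members such that $\norm{a^l - a^{l'}} \le t$ for $l,l' \in I$. Denote means over $I$ by bars.

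The $b^l$ have disjoint supports, so $\norm{\bar b} \le \beta/\sqrt{N}$. By \eqref{eq:small}, the function $\Psi + Mt\norm{\cdot}^2/2$ is convex on the set where all patches have norm at most $t$. This set contains the $c^l$. Since $\bar a$ and $\bar c$ are supported on disjoint sets of patches,
\begin{align*}
\Psi(\bar\xi) &\le \Psi(\bar a) + \Psi(\bar c) + \frac{M\beta^2}{\sqrt{N}} \\
&\le \mean_{l \in I}\bigl(\Psi(a^l) + \Psi(c^l)\bigr) + M\beta t + \frac{M\beta^2 t}{2} + \frac{M\beta^2}{\sqrt{N}}.
\end{align*}
Moreover $\Psi(a^l) + \Psi(c^l) \le \Psi(\xi^l)$, because $f_i \ge 0 = f_i(0)$. Choose $t$ and $N$ so that the three error terms add up to at most $\mu r^2/16$. For the quadratic part of $\reg$,
\[
\norm{\bar z}^2 = \mean_{l \in I}\norm{z_l}^2 - \frac{1}{2N^2}\sum_{l,l' \in I}\norm{z_l - z_{l'}}^2 \le \mean_{l \in I}\norm{z_l}^2 - \frac{r^2}{4}.
\]
Multiplying this by $\mu/2$ and adding the estimate for $\Psi$ proves the claim.
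\end{proof}

\subsection{Stability}

We can now prove the main result.

\begin{theorem}[Stability up to a finite list]\label{thm:main}
In each of the settings \ref{p1} and \ref{p2} there are constants $\theta_0, J, C > 0$, and for each $\theta \in (0,\theta_0]$ a number $N(\theta)$, such that the following hold for every problem.
\begin{enumerate}[label=(\arabic*)]
\item Every run at level $\theta_0$ creates at most $J$ landmarks, and hence restarts at most $J$ times.
\item There are $N(\theta)$ balls of radius $C\theta$ that contain all iterates of all runs at level $\theta$.
\end{enumerate}
In setting \ref{p2}, the quantities $\theta_0$, $J$, $C$ and $N(\theta)$ depend neither on the forward operator nor on the index set $\Lambda$.
\end{theorem}

\begin{proof}
The energies $\en(z_l)$ are non-increasing in $l$. Since the data term is convex, the restart test gives
\begin{equation}\label{eq:test}
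\en(z_l) \le \en(m_j) \le \mean_{i \in I_j}\en(z_i) + \reg(m_j) - \mean_{i \in I_j}\reg(z_i) \qquad \text{for } l > j.
\end{equation}

\emph{Proof of (1) in setting \ref{p1}.} If the claim fails, there are runs at levels $\theta_k \to 0$ whose numbers of landmarks tend to infinity. Denote their landmarks by $z_j^k$ and their energies by $\en_k$. Fix $j$. For every $\theta > 0$, all but finitely many $z_j^k$ lie in $S_j(\theta)$. By Lemma~\ref{lem:propagation}, the sequence $(z_j^k)_k$ is relatively compact. After passing to a diagonal subsequence,
\[
z_j^k \to z_j^\infty \quad\text{and}\quad \en_k(z_j^k) \to E_j \qquad \text{for every } j.
\]
The numbers $E_j \ge 0$ decrease to a limit $E_\infty$. The points $z_j^\infty$ are bounded and have mutual distance at least $r$.

Choose indices $j_1 < j_2 < \cdots$ along which $z_j^\infty$ converges weakly to some $z$ and $\reg(z_j^\infty)$ converges to some $R_\infty$. At most one of these points has distance less than $r/2$ from $z$. Hence \ref{a1} gives
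\[
R_\infty \ge \reg(z) + \mu r^2/8.
\]
By the Banach--Saks theorem we may assume that the arithmetic means of $z_{j_1}^\infty, \dots, z_{j_n}^\infty$ converge to $z$ in norm. For large $n$, the set $I = \{j_1,\dots,j_n\}$ therefore satisfies
\[
\mean_{i \in I} E_i + \reg\Bigl(\mean_{i \in I} z_i^\infty\Bigr) - \mean_{i \in I}\reg(z_i^\infty) < E_\infty.
\]
Choose $j$ with $I = I_j$ and let $k \to \infty$ in \eqref{eq:test}. This gives $E_{j+1} < E_\infty$, a contradiction.

\emph{Proof of (1) in setting \ref{p2}.} Take $J_0$ from Lemma~\ref{lem:sunflower} with $D' = \sqrt{2E/\mu}$. Define $i_0 = 0$ and $i_{n+1} = 2^{i_n + J_0}$, and suppose that a run creates $z_{i_{n+1}}$. Apply the lemma to $z_{i_n},\dots,z_{i_n + J_0 - 1}$. The resulting index set equals $I_j$ for some $j < i_{n+1}$. By \eqref{eq:test},
\[
\en(z_{i_{n+1}}) \le \en(z_{i_n}) - \mu r^2/16.
\]
Since $0 \le \en(z_l) \le E$, this can happen at most $16E/(\mu r^2)$ times.

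\emph{Proof of (2).} Decrease $\theta_0$ so that $c_J\theta_0 \le r$. By (1), the set $S_J(\theta)$ contains all iterates of all runs at level $\theta \le \theta_0$. Lemma~\ref{lem:propagation} gives the claim with $C = 2c_J$.
\end{proof}

For a strongly convex regularizer, noise of size $\theta\sqrt{\al}$ moves the minimizer by $\Ord(\theta)$. Theorem~\ref{thm:main} gives the same radius, with finitely many centers. In setting \ref{p2} the order of the radius is optimal. For $\reg = \norm{\cdot}^2/2$ on $\ell^2$, $\Ao = \sqrt{\al}\Id$ and $x_* = \bar x = 0$, the outputs fill an infinite dimensional ball of radius $\theta/2$.

\begin{remark}[Role of the restarts]
Example~\ref{ex:drift} shows that the restarts cannot be omitted in setting \ref{p1}. Lemma~\ref{lem:propagation} holds without them, however. So plain gradient descent satisfies estimate (2) for every family of runs with a bounded number of landmarks, for example for paths of bounded length. The number of landmarks can be monitored during the iteration.
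\end{remark}

\begin{remark}[Comparison with global search]
Norm convergence could also be forced by trying more and more initial values from a dense sequence in $\X$. This is a form of global minimization. It needs an unbounded number of trials, and the noise level at which it takes effect depends on the chosen sequence. Algorithm~\ref{alg} adds a bounded number of function evaluations to gradient descent and commutes with orthogonal changes of coordinates. In setting \ref{p2}, both the step count \eqref{eq:steps} and the stability estimate are uniform in the dimension.
\end{remark}

\subsection{Convergence and the discrepancy principle}

Let $y \in \ran(\Ao)$, $\norm{y_k - y} \le \delta_k \to 0$ and $0 < \eta_k \to 0$. Denote by $x_k(\al)$ the output of Algorithm~\ref{alg} for the data $y_k$ and the tolerance $\eta_k$. Besides the a-priori rule we consider the sequential form of the discrepancy principle, which was studied for minimizers in \cite{anzengruber}.

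\begin{theorem}[Norm convergence]\label{thm:conv}
Let Condition~\ref{cond:main} hold, and choose $\al_k \in (0,1]$ in one of the following ways.
\begin{enumerate}[label=(\arabic*)]
\item $\al_k \to 0$ and $\delta_k^2/\al_k \to 0$.
\item For a fixed $\tau > 1$, let $\al_k$ be the largest $\al \in \{1,1/2,1/4,\dots\}$ such that $\norm{\Ao x_k(\al) - y_k} \le \tau\delta_k$.
\end{enumerate}
In case (2), $\al_k$ exists for large $k$ and $\delta_k^2/\al_k \to 0$. In both cases $x_k = x_k(\al_k)$ is relatively compact, and all its cluster points are critical solutions. If $\Ao$ is injective, then $x_k$ converges in norm to the solution of $\Ao x = y$.
\end{theorem}

\begin{proof}
Suppose that $\delta_k^2/\al_k \to 0$. For each $\theta \le \theta_0$, all but finitely many $x_k$ then lie in $N(\theta)$ balls of radius $C\theta$. So the sequence is relatively compact, and Lemma~\ref{lem:basic} identifies the cluster points in both cases.

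It remains to prove the assertions about $\al_k$ in case (2). Fix $\theta \le \theta_0$ with $C\theta \le r$. For large $k$ there is a grid point $\al_k'$ with
\[
\theta^2/2 < \delta_k^2/\al_k' \le \theta^2.
\]
Put $x_k' = x_k(\al_k')$. We claim that $\norm{\Ao x_k' - y_k} \le \tau\delta_k$ for large $k$. Suppose that this fails along a subsequence. By Theorem~\ref{thm:main} we may assume that the subsequence lies in one ball of radius $r$, with center $z$, and converges weakly to a point $x'$ of that ball. Since $\al_k' \to 0$, Lemma~\ref{lem:basic} gives $\Ao x' = y$. With $\bar x = x'$, inequality \eqref{eq:basic} yields
\[
\limsup_k \ip{G(x_k'), x_k' - x'} \le -\tau(\tau-1)\theta^2/2 < 0.
\]
But $\Ko_z$ has finite rank, so \eqref{eq:garding} gives $\liminf_k \ip{G(x_k'), x_k' - x'} \ge 0$. This contradiction proves the claim. Thus $\al_k$ exists and $\al_k \ge \al_k'$ for large $k$. As $\theta$ may be arbitrarily small, $\delta_k^2/\al_k \to 0$.
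\end{proof}

Along convergent subsequences we obtain $\reg(x_k) \to \reg(\sol)$, and both Bregman distances tend to zero. In \cite{oh-rates}, convergence of the ordinary Bregman distance required control of the value of the Tikhonov functional relative to the unknown limit.

\section{Convergence rates}\label{sec:rates}

Once norm convergence is known, rates follow from a local analysis. We call a critical solution $\sol$ non-degenerate if $\Po\reg''(\sol)$ is injective on $\ker(\Ao)$. This allows saddle points, and it holds trivially for injective $\Ao$. Put
\[
d(\al) = \inf_{w \in \Y}\bigl\{\norm{G(\sol) - \Ao^* w} + \sqrt{\al}\,\norm{w}\bigr\}.
\]

\begin{theorem}[Rates in norm]\label{thm:rates}
Let Condition~\ref{cond:main} hold. Let $(x_k)_k$ be a regularizing sequence with $\al_k \to 0$ that converges in norm to a non-degenerate critical solution $\sol$. Then
\[
\norm{x_k - \sol} + \frac{\norm{\Ao x_k - y}}{\sqrt{\al_k}} = \Ord\Bigl(\frac{\delta_k}{\sqrt{\al_k}} + d(\al_k) + \eta_k\Bigr).
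\]
If the source condition holds and $\al_k \asymp \delta_k$, then $\norm{x_k - \sol} = \Ord(\sqrt{\delta_k} + \eta_k)$, and both Bregman distances are $\Ord(\delta_k + \eta_k^2)$.
\end{theorem}

\begin{proof}
Write $h_k = x_k - \sol$, $b_k = \norm{\Ao h_k}/\sqrt{\al_k}$ and $\eps_k = \delta_k/\sqrt{\al_k} + d(\al_k) + \eta_k$. We have $\abs{\ip{G(\sol),h_k}} \le d(\al_k)(b_k + \norm{h_k})$. Testing the gradient with $h_k/\al_k$ therefore gives
\[
b_k^2 + \ip{G(x_k) - G(\sol),h_k} \le \eps_k(b_k + \norm{h_k}).
\]
By Taylor's formula and Young's inequality,
\begin{equation}\label{eq:rate}
\tfrac12 b_k^2 + \ip{\reg''(\sol)h_k,h_k} \le \tfrac12\eps_k^2 + \eps_k\norm{h_k} + o(\norm{h_k}^2).
\end{equation}
Suppose that $\eps_k/\norm{h_k} \to 0$ along a subsequence. We may assume that $v_k = h_k/\norm{h_k}$ converges weakly to some $v$. By \eqref{eq:rate}, $\Ao v_k \to 0$ and $\limsup_k \ip{\reg''(\sol)v_k,v_k} \le 0$. Moreover $\norm{\Po(G(x_k) - G(\sol))} \le \eta_k = o(\norm{h_k})$, so $\Po\reg''(\sol)v = 0$. Non-degeneracy gives $v = 0$. Then Lemma~\ref{lem:elliptic}(1) implies $\liminf_k \ip{\reg''(\sol)v_k,v_k} \ge 3\mu/4$, a contradiction.

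Hence $\norm{h_k} = \Ord(\eps_k)$, and \eqref{eq:rate} gives $b_k = \Ord(\eps_k)$. The source condition implies $d(\al) = \Ord(\sqrt{\al})$, and both Bregman distances are at most $L\norm{h_k}^2$ in absolute value.
\end{proof}

The quadratic dependence on $\eta_k$ was known in the strongly monotone case \cite{equilibrium}. For non-convex regularizers, the bound in \cite{oh-rates} is $\Ord(\delta_k + \eta_k)$ in the symmetric Bregman distance.

\begin{corollary}[Injective operators]\label{cor:inj}
Let Condition~\ref{cond:main} hold, let $\Ao$ be injective, and let the solution $\sol$ satisfy the source condition. Run Algorithm~\ref{alg} with $\eta_k = \sqrt{\delta_k}$. Then
\[
\norm{x_k - \sol} = \Ord(\sqrt{\delta_k}),
\]
both for $\al_k \asymp \delta_k$ and for the discrepancy principle of Theorem~\ref{thm:conv}. In both cases $\Ord(\delta_k^{-2})$ gradient steps suffice.
\end{corollary}

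\begin{proof}
For $\al_k \asymp \delta_k$, combine Theorems~\ref{thm:conv} and~\ref{thm:rates} with \eqref{eq:steps}.

For the discrepancy principle, first note that $\ip{\Ko_{\sol}h,h} \le \mu\norm{h}^2/4 + C_1\norm{\Ao h}^2$ for some $C_1$. This holds because $\Ko_{\sol}$ is compact and every bounded sequence with $\Ao h_n \to 0$ converges weakly to zero. By \eqref{eq:garding} and the source condition,
\[
\ip{G(\sol+h),h} \ge \mu\norm{h}^2/4 - C_2\norm{\Ao h} \qquad \text{for } \norm{h} \le r.
\]
Inserting this into \eqref{eq:basic} shows that every $\sqrt{\delta}$-critical point $\sol + h$ with $\norm{h} \le r$ and residual $\rho$ satisfies
\begin{equation}\label{eq:morozov}
\rho(\rho - \delta) + \al\mu\norm{h}^2/8 \le C_3\,\al(\rho + \delta).
\end{equation}
Along the indices with $\al_k < \delta_k$, the outputs $x_k(2\al_k)$ converge to $\sol$ by Theorem~\ref{thm:conv}(1), and their residuals exceed $\tau\delta_k$. For these outputs \eqref{eq:morozov} gives $(\tau - 1)\delta_k \le 4C_3\al_k$. So $\delta_k = \Ord(\al_k)$ along the whole sequence. Applying \eqref{eq:morozov} to $x_k$, whose residual is at most $\tau\delta_k$, gives $\norm{x_k - \sol}^2 = \Ord(\delta_k)$. The step count follows by summing \eqref{eq:steps} over the grid points $\al \ge \al_k$.
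\end{proof}

The count $\Ord(\delta^{-2})$ equals the one given in \cite{oh-rates} for convex regularizers and algorithms with rate $1/n$.

\begin{remark}[A dichotomy for arbitrary critical points]
Let Condition~\ref{cond:main} hold, and consider injective operators, solutions that satisfy the source condition, and $\al_k \asymp \delta_k$. If $G$ is of type $(S_+)$, then every regularizing sequence has the rate $\Ord(\sqrt{\delta_k} + \eta_k)$ by Theorems~\ref{thm:suff} and~\ref{thm:rates}. If it is not, then by Theorem~\ref{thm:nec} some such sequence has no convergent subsequence. No intermediate behavior is possible.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Critical point regularization converges in norm for every operator and every choice of critical points exactly when the gradient of the regularizer is of type $(S_+)$. For convolutional regularizers this is a severe restriction, and plain gradient descent can fail under the classical assumption as well. A bounded number of restarts removes the restriction. With them, a local method has the norm convergence of global minimizers for all smooth regularizers that satisfy the classical assumption. For local regularizers its stability estimate is uniform in the operator and the dimension.

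Several questions remain. Our bounds on the number of landmarks and on $N(\theta)$ are far too large for numerical use, and it would be valuable to find restart rules with moderate constants. The proof uses second derivatives and does not cover ReLU networks. Finally, we have not obtained rates at degenerate limits.

\end{document}
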